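# Sieves and Sums of Squares: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

## I. Introduction

The subject of this note is the strong consistency of sieve estimators, and how little is needed to prove it. When least squares may choose among all functions, it reproduces the data, noise included. Grenander's method of sieves ([6]; see also Geman and Hwang [4]) confines the choice to a set that expands slowly with the sample size. The main theorem of Geman's report [3], Theorem 1 there, gives a rate of expansion under which a sieve of Hermite-type functions is consistent for every distribution of the regressor. Its proof is also the model for the report's results on splines and on Gaussian mixtures.

That proof covers the $n$th sieve, whose degree is $m_n$, by $O(n^{3m_n})$ small balls. It controls the oscillation within each ball, proves a large deviation inequality for the centers, and sums the resulting probabilities. The shortest other route that I know adapts an argument of Greenshtein and Ritov [5], of which Chatterjee [1] gives a brief account. One expands the square error and bounds the largest error among the empirical second moments. This avoids the covering. To reach Geman's theorem it still uses a uniform bound on the basis functions, exponential inequalities for the bounded and the unbounded products, a union bound, and the Borel–Cantelli lemma.

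The proof given here rests instead on the identity

$$\sum_{k=0}^\infty \frac{x^{2k}e^{-x^2}}{k!}=1. \tag{I.1}$$

It says that Geman's basis functions, once rescaled, are the coordinates of a unit vector. The squared errors of *all* the empirical second moments can therefore be added together, and their sum has expectation $O(1/n)$. No tail probability is estimated. The probabilistic input is that variances of independent variables add, and that a nonnegative variable with finite mean is finite. As a result, Geman's exponential moment condition is replaced by $EY^2<\infty$, with his growth rates unchanged.

The separate ingredients are known. The rescaled functions are the usual orthonormal basis of the Gaussian reproducing kernel Hilbert space (Steinwart, Hush and Scovel [11]). Measuring the error of an empirical covariance by a sum of squares is familiar in kernel regression (see, for example, Smale and Zhou [9]). The dyadic blocks in Lemma 2 are the device of Rademacher and Menshov, as used by Gál and Koksma [2]. The closest result is that of Page and Grünewälder [8], who bound the expected error of least squares over a kernel ball, assuming bounded conditional variance and using symmetrization and contraction. Strong consistency under a second moment was obtained for other sieves by Lugosi and Zeger [7], through truncation and covering. What I add is the observation that Geman's growth condition places his sieve in a Gaussian kernel ball of radius $O(n^\gamma)$ with $\gamma<1/4$, together with the elementary proof that this permits.

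Section II treats regression, with the main theorem in subsection A. Section III applies the same lemma to density estimation. (Theorems 3 and 4 of [3], which concern an explicit estimator for a fixed design, are not discussed.)

## II. Least Squares Nonparametric Regression

### A. Hermite Functions

Let $(x_1,y_1),(x_2,y_2),\ldots$ be independent copies of a pair $(X,Y)$ of real random variables with $EY^2<\infty$. The target is $\alpha_0(x)=E[Y\mid X=x]$. Errors are measured in the norm $\|\cdot\|$ of $L_2(F_X)$, where the distribution $F_X$ of $X$ is arbitrary. Since $\int x^{2k}e^{-x^2}dx=\Gamma(k+\frac12)$, the functions and the sieve of [3] are

$$f_k(x)=\frac{x^ke^{-x^2/2}}{\sqrt{\Gamma(k+\frac12)}},\qquad
S_n=\Big\{\sum_{k=0}^{m_n}a_kf_k:\ \sum_{k=0}^{m_n}|a_k|\le\lambda_n\Big\}.$$

Write $A_n$ for the set of minimizers of $\sum_{i=1}^n(y_i-\alpha(x_i))^2$ over $\alpha\in S_n$. It is nonempty by compactness.

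We first need to know that the sieve can approach the target.

**Lemma 1.** Finite linear combinations of $f_0,f_1,\ldots$ are dense in $L_2(F_X)$.

(All proofs are in the Appendix.)

How fast may the sieve grow? Put $g_k(x)=x^ke^{-x^2/2}/\sqrt{k!}$, and let $D_n^2$ be the sum of the squared differences between sample mean and expectation, taken over all the functions $g_j(x)g_k(x)$ and $yg_k(x)$. The Cauchy–Schwarz inequality will give

$$\|\alpha-\alpha_0\|^2\le\|\beta-\alpha_0\|^2+2\big(\lambda_n^2\sqrt{m_n+1}+2\big)D_n
\qquad(\alpha\in A_n,\ \beta\in S_n). \tag{II.A.1}$$

By (I.1), $ED_n^2\le(1+EY^2)/n$. So $\lambda_n^2\sqrt{m_n}$ should be bounded by a power of $n$ below $1/2$, and this is exactly the condition $\delta<\varepsilon/4$ of [3].

**Theorem 1.** Assume $EY^2<\infty$. Let $m_n$ and $\lambda_n$ tend to infinity, with $m_n=O(n^{1-\varepsilon})$ and $\lambda_n=O(n^\delta)$, where $0<\varepsilon<1$ and $0<\delta<\varepsilon/4$. Then

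$$\sup_{\alpha\in A_n}\|\alpha-\alpha_0\|\to0\quad\text{a.s.}$$

This contains Theorem 1 of [3], which assumes in addition that $Ee^{t_0|Y|}<\infty$ for some $t_0>0$. A remark after the proof shows that the upper bound on $m_n$ can also be removed.

### B. Spline Functions

Only the choice of the $g_k$ depends on the sieve. Suppose that $X\in[0,1]$. Let $S_n$ now consist of the continuous, piecewise continuously differentiable functions with $\int_0^1\alpha'(x)^2dx\le\lambda_n$, and let $A_n$ again be the set of least squares solutions.

**Theorem 2.** Assume $EY^2<\infty$, and let $\lambda_n\to\infty$ with $\lambda_n=O(n^s)$ for some $s<1/2$. Then $\sup_{\alpha\in A_n}\|\alpha-\alpha_0\|\to0$ a.s.

Theorem 2 of [3] requires an exponential moment and $s<1/4$.

## III. Nonparametric Density Estimation by Maximum Likelihood

Let $x_1,x_2,\ldots$ be independent with density $\alpha_0$, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Consider the sieve

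$$S_n=\Big\{\frac1n\sum_{j=1}^n\phi_{\sigma_n}(x-\mu_j):\ \mu_1,\ldots,\mu_n\in\mathbb R\Big\},$$

and let $A_n$ be the set of maximizers of $\prod_{i=1}^n\alpha(x_i)$ in $S_n$. The logarithm of a maximizer has slope at most $\sigma_n^{-2}$ between the extreme observations, so the expansion used for splines applies to it. This recovers Theorem 5 of [3].

**Theorem 3.** Suppose that $\alpha_0$ vanishes outside $[0,1]$ and that $\int\alpha_0\log\alpha_0<\infty$. Let $\sigma_n\to0$ with $n^{1/4-\varepsilon}\sigma_n\to\infty$ for some $\varepsilon>0$. Then

$$\sup_{\alpha\in A_n}\int_{-\infty}^\infty|\alpha(x)-\alpha_0(x)|\,dx\to0\quad\text{a.s.}$$

## References

1. Chatterjee, S. Assumptionless consistency of the Lasso. arXiv:1303.5817, 2013.
2. Gál, I.S. and Koksma, J.F. Sur l'ordre de grandeur des fonctions sommables. Indagationes Mathematicae, Vol. 12, 192–207, 1950.
3. Geman, S. Sieves for nonparametric estimation of densities and regressions. Reports in Pattern Analysis No. 99, Brown University, 1981.
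4. Geman, S. and Hwang, C.R. Nonparametric maximum likelihood estimation by the method of sieves. Annals of Statistics, Vol. 10, 401–414, 1982.
5. Greenshtein, E. and Ritov, Y. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. Bernoulli, Vol. 10, 971–988, 2004.
6. Grenander, U. Abstract Inference. John Wiley & Sons, New York, 1981.
7. Lugosi, G. and Zeger, K. Nonparametric estimation via empirical risk minimization. IEEE Transactions on Information Theory, Vol. 41, 677–687, 1995.
8. Page, S. and Grünewälder, S. Ivanov-regularised least-squares estimators over large RKHSs and their interpolation spaces. arXiv:1706.03678, 2017.
9. Smale, S. and Zhou, D.X. Learning theory estimates via integral operators and their approximations. Constructive Approximation, Vol. 26, 153–172, 2007.
10. Stein, E.M. Singular Integrals and Differentiability Properties of Functions. Princeton University Press, 1970.
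11. Steinwart, I., Hush, D. and Scovel, C. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Transactions on Information Theory, Vol. 52, 4635–4643, 2006.

## Appendix

### II. Least Squares Nonparametric Regression

#### A. Hermite Functions

Notation:

1. $|c|=(\sum_\nu c_\nu^2)^{1/2}$ for a countable family $c=(c_\nu)$ of real numbers.
2. $z_1,z_2,\ldots$ are independent copies of $Z$. For regression, $Z=(X,Y)$.
3. $P_nh=\frac1n\sum_{i=1}^nh(z_i)$ and $Ph=Eh(Z)$, taken coordinatewise when $h$ is a family of functions.

**Proof of Lemma 1.** (This is the classical completeness argument, of which [3] gives a longer version.) Let $u\in L_2(F_X)$ be orthogonal to every $f_k$, and fix a real $t$. The partial sums of the power series of $e^{itx}$, multiplied by $e^{-x^2/2}$, are bounded by $e^{|tx|-x^2/2}\le e^{t^2/2}$. By dominated convergence,

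$$\int e^{itx}\,u(x)e^{-x^2/2}F_X(dx)=0 .$$

A finite signed measure whose Fourier transform vanishes is zero. Hence $u=0$ in $L_2(F_X)$. □

**Proof of Theorem 1.** We use the following lemma, which is proved immediately afterwards.

**Lemma 2.** Let $h=(h_\nu)$ be a countable family of real measurable functions with $v=E|h(Z)|^2<\infty$, and put $D_n=|P_nh-Ph|$. Then $n^sD_n\to0$ a.s. for every $s<1/2$.

Recall that $g_k(x)=x^ke^{-x^2/2}/\sqrt{k!}$, so that $\sum_kg_k^2=1$. Take $h$ to consist of the functions $g_j(x)g_k(x)$, for $j,k\ge0$, and $yg_k(x)$, for $k\ge0$. Then $|h|^2=1+y^2$, and Lemma 2 applies. For $\alpha=\sum c_kg_k$, put

$$L_\alpha(x,y)=(y-\alpha(x))^2-y^2=\sum_{j,k}c_jc_k\,g_j(x)g_k(x)-2\sum_kc_k\,yg_k(x).$$

By Cauchy–Schwarz,

$$|P_nL_\alpha-PL_\alpha|\le(|c|^4+4|c|^2)^{1/2}D_n\le(|c|^2+2)D_n. \tag{A.1}$$

Cauchy–Schwarz in the Gamma integral gives $(k!)^2\le\Gamma(k+\frac12)\Gamma(k+\frac32)=(k+\frac12)\Gamma(k+\frac12)^2$. So for $\alpha=\sum a_kf_k\in S_n$,

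$$|c|^2=\sum_{k=0}^{m_n}\frac{k!}{\Gamma(k+\frac12)}\,a_k^2\le\lambda_n^2\sqrt{m_n+1}=O(n^s),
\qquad s=2\delta+\frac{1-\varepsilon}2<\frac12. \tag{A.2}$$

Conditioning on $X$ shows that $PL_\alpha=\|\alpha-\alpha_0\|^2-\|\alpha_0\|^2$. If $\alpha\in A_n$ and $\beta\in S_n$, then $P_nL_\alpha\le P_nL_\beta$. Applying (A.1) and (A.2) to both $\alpha$ and $\beta$, we obtain (II.A.1):

$$\sup_{\alpha\in A_n}\|\alpha-\alpha_0\|^2\le\|\beta-\alpha_0\|^2+2\big(\lambda_n^2\sqrt{m_n+1}+2\big)D_n .$$

The last term does not depend on $\beta$, and it tends to zero a.s. by Lemma 2. Every finite linear combination $\beta$ of the $f_k$ belongs to $S_n$ for all large $n$, and by Lemma 1 we can make $\|\beta-\alpha_0\|$ as small as we like. □

**Proof of Lemma 2.** For a finite set $B$ of indices, put $U_B=\sum_{i\in B}(h(z_i)-Ph)$. Adding variances in each coordinate gives $E|U_B|^2\le v\,\#B$. Fix $r$ with $1/2<r<1-s$, and define

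$$B_{jk}=\{(k-1)2^j+1,\ldots,k2^j\},\qquad
T=\sum_{j\ge0}\sum_{k\ge1}\frac{|U_{B_{jk}}|^2}{(k2^j)^{2r}}.$$

Then $ET\le v\sum_j2^{(1-2r)j}\sum_kk^{-2r}<\infty$, so $T<\infty$ a.s. Each block contained in $\{1,\ldots,n\}$ satisfies $|U_{B_{jk}}|\le n^r\sqrt T$. The binary expansion of $n$, read from its largest power down, splits $\{1,\ldots,n\}$ into at most $1+\log_2n$ such blocks. By the triangle inequality,

$$n^sD_n\le(1+\log_2n)\,n^{r+s-1}\sqrt T\to0\quad\text{a.s.}\qquad\square$$

The main theorem is now proved. What follows concerns the extensions.

**Remark.** Inequality (A.1) holds for any measurable $g_k$ with $\sum g_k^2$ bounded, and for any square summable $c$. Indeed, $E|h|^2$ is still finite, and the series for $L_\alpha$ is absolutely dominated by $(|c|^2+2)|h|$, so it can be integrated term by term.

For example, let $(e_k)$ be an orthonormal basis of $L_2(\mathbb R,dt)$, and take $g_k(x)=\int_{-\infty}^xe^{t-x}e_k(t)\,dt$. Every $\alpha\in S_n$ satisfies $\alpha(x)=\int_{-\infty}^xe^{t-x}(\alpha+\alpha')(t)\,dt$. Parseval's identity gives

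$$\sum g_k^2=\tfrac12,\qquad \alpha=\sum c_kg_k,\qquad |c|^2=\int(\alpha+\alpha')^2dt.$$

From $f_k'=(k/x-x)f_k$ and the Gamma recursion, $\int(f_k+f_k')^2=1+\frac{4k-1}{4k-2}\le\frac52$. Thus (A.2) can be replaced by $|c|^2\le\frac52\lambda_n^2$. Theorem 1 therefore holds for every $m_n\to\infty$, provided that $\lambda_n\to\infty$ and $\lambda_n=O(n^\delta)$ for some $\delta<1/4$.

#### B. Spline Functions

Notation:

1. $e_1,e_2,\ldots$ is an orthonormal basis of $L_2([0,1],dt)$.
2. $g_0=1$, and $g_k(x)=\int_0^xe_k(t)\,dt$ for $k\ge1$.

**Proof of Theorem 2.** By Parseval's identity, $\sum_{k\ge0}g_k(x)^2=1+x\le2$. Likewise, any continuous, piecewise continuously differentiable $u$ on $[0,1]$ can be written as

$$u=\sum_{k\ge0}c_kg_k,\qquad c_0=u(0),\qquad\sum_{k\ge1}c_k^2=\int_0^1u'(t)^2dt. \tag{A.3}$$

The sieve is closed under addition of constants, so the residuals of any $\alpha\in A_n$ sum to zero. Since $|\alpha(x)-\alpha(0)|\le\sqrt{\lambda_n}$, it follows that $|\alpha(0)|\le|\frac1n\sum y_i|+\sqrt{\lambda_n}$. The sample mean converges a.s., so a.s. $|c|^2=O(\lambda_n)$ uniformly over $A_n$.

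A fixed polynomial $\beta$ belongs to $S_n$ for all large $n$. As before, (A.1) gives

$$\sup_{\alpha\in A_n}\|\alpha-\alpha_0\|^2\le\|\beta-\alpha_0\|^2+O(\lambda_n)D_n .$$

By Lemma 2, $\lambda_nD_n\to0$ a.s. Since the polynomials are dense in $L_2([0,1],F_X)$, the theorem follows. □

### III. Nonparametric Density Estimation by Maximum Likelihood

Notation:

1. $Z$ has density $\alpha_0$, and $\sigma=\sigma_n$.
2. $D_n$ is the quantity of Lemma 2 for $h=(g_k)_{k\ge1}$, with $g_k$ as in subsection B.
3. $S_n'$ is the set of mixtures in $S_n$ whose centers all lie in $[0,1]$.

**Proof of Theorem 3.** Almost surely all the $x_i$ lie in $[0,1]$. Moving an outside center to the nearest endpoint then increases every $\alpha(x_i)$. Hence $A_n\subset S_n'$, and $A_n$ is nonempty by compactness.

For $\alpha\in S_n'$, the derivative $(\log\alpha)'(x)$ is a weighted average of the numbers $(\mu_j-x)/\sigma^2$, so its absolute value is at most $\sigma^{-2}$ on $[0,1]$. Apply (A.3) to $u=\log\alpha$. The constant term cancels in $P_nu-Pu$, and Cauchy–Schwarz and Lemma 2 give

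$$\sup_{\alpha\in S_n'}|P_n\log\alpha-P\log\alpha|\le\sigma^{-2}D_n\to0\quad\text{a.s.} \tag{A.4}$$

As in [3], we compare with a mixture centered at quantiles. Fix $t\in(0,1)$, let $q=(1-t)\alpha_0+t1_{[0,1]}$, and let $Q$ be the distribution function of $q$. Choose $\mu_j\in[0,1]$ with $Q(\mu_j)=j/n$, and let $\beta_n\in S_n'$ have these centers. Their empirical distribution function is within $1/n$ of $Q$, so integration by parts gives

$$\sup_x|\beta_n(x)-(\phi_\sigma*q)(x)|\le\frac1n\int|\phi_\sigma'|\le\frac1{n\sigma}\to0.$$

For any integrable $q$, we have $\phi_\sigma*q\to q$ almost everywhere as $\sigma\to0$ (Stein [10], Chapter III, Theorem 2). Thus $\beta_n\to q$ almost everywhere. Moreover, when $\sigma\le1/2$ we have $\phi_\sigma*q\ge t\int_0^{1/2}\phi_\sigma\ge t/3$ on $[0,1]$, so eventually $\beta_n\ge t/4$ there. By Fatou's lemma,

$$\liminf_n P\log\beta_n\ge P\log q\ge P\log\alpha_0+\log(1-t).$$

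Here $P\log\alpha_0$ is finite, by hypothesis and because $\alpha_0\log\alpha_0\ge-1/e$ on $[0,1]$. Since $P_n\log\alpha\ge P_n\log\beta_n$ for $\alpha\in A_n$, (A.4) yields

$$\limsup_n\ \sup_{\alpha\in A_n}P\log\frac{\alpha_0}{\alpha}\le-\log(1-t)\quad\text{a.s.}$$

Finally, $\log w\le2(\sqrt w-1)$ and Cauchy–Schwarz give the standard inequalities

$$P\log\frac{\alpha_0}\alpha\ \ge\ \int(\sqrt\alpha-\sqrt{\alpha_0})^2\ \ge\ \frac14\Big(\int|\alpha-\alpha_0|\Big)^2 .$$

Letting $t\downarrow0$ completes the proof. □
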